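# A Speed Limit for Overfitting in SGD and SAM: Coherence, Convergence Rate and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a minimum that attracts stochastic gradient descent (SGD) generalize? Chang and Khanna (2025) proposed that coherent per-example curvature makes simple minima more stable than memorizing ones. We show that the stability threshold cannot make this distinction, but the rate of convergence can.

Let $\tau$ be the number of examples that SGD or Sharpness-Aware Minimization (SAM) eventually needs to halve its training residual. For deep networks with rational activations, on every data distribution and from almost every initialization, the limit has test error $O((\tau\log D+\log(1/\delta))/n)$ with confidence $1-\delta$. Here $n$ is the sample size, and $\log D$ is at most of order depth times log-width. The bound involves no parameter count, weight norm or training time, and it is optimal up to a constant among models of degree $D$. For arbitrary analytic networks with an analytic target and continuous inputs, a half-life below half an epoch forces the test error to be exactly zero. We prove corresponding bounds in terms of the rank of the signed coherence matrix.

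## 1 Introduction

An overparameterized network has many minima of zero training loss, and their test errors differ widely. Linear stability offers one account of how an optimizer chooses among them: it can only stay at minima from which small perturbations do not grow (Wu et al., 2018). Stability limits sharpness, which yields generalization bounds for some shallow networks (Wu and Su, 2023; Liang et al., 2026). In general it is not enough. Already for two-layer ReLU networks with biases, a flattest minimum can memorize the data (Wen et al., 2023).

Chang and Khanna (2025) proposed that the missing ingredient is *coherence*, the alignment of the per-example Hessians (Dexter et al., 2024). They exhibited equally flat minima with different coherence and observed that the simpler ones converge faster. Their work raises a general question: **can the dynamics of SGD near a minimum reveal whether that minimum generalizes?** The difficulty is that the minimum and its Hessians depend on the whole sample, after arbitrarily many passes through it.

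We answer this question for rational and analytic networks of any depth. The argument has two steps. First, the interpolating minima with large test error form a set of high codimension. Second, each processed example compresses volume in weight space by only a bounded factor, so SGD cannot approach a set of high codimension quickly. Convergence to an overfitting minimum is therefore slow.

**Contributions.**

- **The half-life bounds the test error.** The final slope of the logarithm of the training loss bounds the test error of the limit (Theorem 3.1). This holds for the nonlinear, discrete dynamics of SGD and SAM, in any batch order.
- **Matching lower bounds.** The bound for rational models is tight up to a constant. With deterministic step sizes, the one-epoch threshold for analytic models is exact (Theorem 3.5).
- **Coherence bounds the test error.** If the per-example gradients at a nondegenerate minimum span $k$ dimensions, then $k$ replaces the number of parameters in the sample complexity (Theorem 3.6).
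- **Simplicity appears in the rate.** In the ReLU model of Chang and Khanna, the memorizing solution is stable whenever any solution is. Their simple solutions are distinguished by a much shorter half-life (Theorems 3.7 and 3.8).

## 2 Background

The examples $(x_i,y_i)$, $i\in[n]$, are i.i.d. The model $f_w(x)\in\mathbb R$ is measurable in $x$ and, except in the ReLU examples, real-analytic in $w\in\mathbb R^p$. For $\mathcal S\subseteq[n]$, write
$$L_{\mathcal S}(w)=\frac1{2|\mathcal S|}\sum_{i\in\mathcal S}(f_w(x_i)-y_i)^2,\qquad L=L_{[n]},\qquad Z=\{w:L(w)=0\}.$$
A *minimum* means a point of $Z$. The test error is
$$R(w)=\Pr[f_w(x)\ne y].$$
It dominates the classification error and the expectation of any loss in $[0,1]$ that vanishes on exact predictions.

**Dynamics near a minimum.** We study
$$w_{t+1}=\Phi_t(w_t)=w_t-\eta_tF_t(w_t),\qquad F_t(w)=\nabla L_{\mathcal S_t}\big(w+\rho\nabla L_{\mathcal S'_t}(w)\big),\tag{1}$$
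where $|\mathcal S_t|=B$, the ascent batch $\mathcal S_t'$ is nonempty, and $\rho\ge0$. The case $\rho=0$ is SGD. The case $\mathcal S'_t=[n]$ is the unnormalized SAM of Chang and Khanna, with $\rho$ standing for their $\rho/\alpha$.

The initialization $w_0$ has a density, and the batches are independent of it. Given any schedule $0\le\bar\eta_t\le\bar\eta<\infty$, the step sizes are either

- *deterministic*, $\eta_t=\bar\eta_t$, or
- *randomized*, $\eta_t=u_t\bar\eta_t$, with $u_t$ uniform on $[0,1]$ and independent of everything else.

The schedule, the batch order and the initial density may all depend on the sample.

At $z\in Z$ the per-example Hessians are $H_i=g_ig_i^\top$, where $g_i=\nabla_wf_z(x_i)$. Let $H_{\mathcal S}$ be their average over $\mathcal S$, and let $H=H_{[n]}$. The Jacobian of $\Phi_t$ at $z$ is
$$\hat J_t=I-\eta_tA_t,\qquad A_t=H_{\mathcal S_t}(I+\rho H_{\mathcal S'_t}).$$
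The eigenvalues of $A_t$ are real and nonnegative, and at most $B$ of them are nonzero. Put $\mu(z)=\bar\eta\max_t\lambda_{\max}(A_t)$ and $\hat J_{t:s}=\hat J_{t-1}\cdots\hat J_s$.

**Stability criterion.** Let $\Pi$ project onto the range of $H$. For a constant step size and i.i.d. batches, $z$ is *linearly stable* if $\mathbb E\|\hat J_{t:0}\|^2$ is bounded. It is *strictly stable* if $\mathbb E\|\hat J_{t:0}\Pi\|^2\to0$.

**Definition 1 (Coherence rank).** The signed coherence matrix is $K_{ij}=\langle g_i,g_j\rangle$, and the coherence rank is $\kappa(z)=\operatorname{rank}K=\operatorname{rank}H$. A minimum $z$ is *nondegenerate* if, near $z$, the set $Z$ is a smooth submanifold of codimension $\kappa(z)$.

The coherence matrix of Dexter et al. has entries $|K_{ij}|$. When the gradients have equal nonzero norms, their coherence measure is at least $n/\kappa$. Low rank is thus a strong form of high coherence.

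**Definition 2 (Half-life).** The half-life of a run is
$$\tau=\inf\big\{s>0:\ \sqrt{L(w_t)}=O(2^{-Bt/s})\text{ as }t\to\infty\big\}\in[0,\infty].$$
It is measured in examples, so one epoch has length $n$. It ignores any finite initial part of training.

**Model classes.** We work under either of two conditions.

- **(Rat)** We have $f_w(x)-y=P_{x,y}(w)/Q_x(w)$, where $P_{x,y}$ and $Q_x$ are real polynomials with measurable coefficients, $\deg P_{x,y}\le D$ for some $D\ge1$, and $Q_x$ has no real zero. The data distribution is arbitrary.
- **(An)** We have $R(w)\in\{0,1\}$ for every $w$.

Consider a network with $\ell$ hidden layers of width at most $m$, whose activation is a rational function of degree at most $q$ without real poles. It satisfies (Rat) with $D=(mq+1)^\ell$ (Appendix C.1).

Condition (An) holds whenever $x$ has a density on a connected open set and both $f_w(x)$ and the label are analytic in $x$, since a nonzero analytic function vanishes only on a null set. This covers networks built from tanh, GELU and softmax attention. It also holds when the law of $y$ given $x$ has no atoms.

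For $s\ge0$ and $\delta\in(0,1)$, define
$$\varepsilon(s)=\frac{2s\log(4D)+2\log(2/\delta)}{n}\quad\text{under (Rat)},\qquad \varepsilon(s)=\mathbf 1\{s\ge n\}\quad\text{under (An)}.$$

## 3 Main Results

### 3.1 A Speed Limit for SGD and SAM

**Theorem 3.1 (The half-life bounds the test error).** *Assume (Rat) or (An). With probability at least $1-\delta$ over the sample, and with probability one under (An), the following holds for every choice of $\rho$, $B$, schedule, batch sequence and initial density. Almost surely, if the run is bounded and $\tau<\infty$, then it converges to some $w^\star\in Z$, and:*

1. *With randomized step sizes, $R(w^\star)\le\varepsilon(2\tau)$ and $\kappa(w^\star)\le2\tau$.*
2. *With deterministic step sizes, if $\mu(w^\star)\le1/2$, then $R(w^\star)\le\varepsilon(\tau)$ and $\kappa(w^\star)\le\tau$.*

**Discussion.** For a deep rational network, part 1 reads
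$$R(w^\star)\le\frac{4\tau\,\big(\ell\log(mq+1)+\log4\big)+2\log(2/\delta)}{n}.$$
The only quantity on the right that depends on training is read from the loss curve. There is no assumption on the curvature, on the size of the steps, or on the regularity of $Z$ at the limit. The run may pass through any number of epochs before its final phase. It may also start from a slightly perturbed output of any other learning algorithm.

Under (An), either the limit has zero test error or its half-life is at least $n/2$. In part 2 the threshold is $n$.

The theorem is also a lower bound for optimization. Under (Rat), suppose every weight vector has test error at least $\gamma$, for instance because of label noise. Then $\tau\ge(\gamma n-2\log(2/\delta))/(4\log(4D))$. In particular, the linear convergence rates of the interpolation regime (Ma et al., 2018) must deteriorate with $n$ on noisy data.

The proof combines two lemmas. Call a subset of $\mathbb R^p$ *$k$-thin* if it is contained in countably many smooth submanifolds of codimension greater than $k$.

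**Lemma 3.2 (Overfitting minima are thin).** *With probability at least $1-\delta$ under (Rat), and one under (An), the set*
$$N_k=\{z\in Z:R(z)>\varepsilon(k)\}$$
*is $k$-thin for every integer $k\ge0$.*

**Lemma 3.3 (Thin sets are approached slowly).** *Fix a sample, a batch sequence and a $k$-thin set $N\subseteq Z$. For randomized step sizes put $v=2$. For deterministic step sizes put $v=1$ and assume $\mu\le1/2$ on $N$. Almost surely, a run that converges to a point of $N$ has $v\tau\ge k+1$.*

The proofs are in Appendices C.2 and C.3. The next result, which follows from a standard contraction argument, shows that short half-lives do occur.

**Theorem 3.4 (Fast convergence).** *Consider SGD with a constant step size $\eta>0$ and i.i.d. uniform batches. Let $z$ be a nondegenerate minimum near which the model is smooth, with $H\ne0$ and $\eta\max_{|\mathcal S|=B}\lambda_{\max}(H_{\mathcal S})\le1/2$. Let $\lambda$ be the least positive eigenvalue of $H$. For any neighborhood of $z$, with probability tending to one as $w_0\to z$, the run stays in that neighborhood and has $\tau\le2B/(\eta\lambda)$.*

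Theorem 3.1 cannot be improved in general.

**Theorem 3.5 (Matching lower bounds).**

1. *Let $k,h\ge1$ be integers, $D=2^{h+1}$ and $n\ge\max\{2kh,\,16k\log(100k)\}$. There are a polynomial model of degree at most $D$ and a realizable distribution such that, with probability at least $1/6$, there is an isolated nondegenerate minimum $z$ with*
$$\kappa(z)=k,\qquad R(z)\ge\frac{k\log_2(D/2)}{6n}.$$
*For SGD with $B=1$, $\eta=1/2$ and uniform sampling, $\mu(z)=1/2$. With probability tending to one as $w_0\to z$, the run converges to $z$ with $\tau\le16k$.*
2. *For every $n$ there is a problem satisfying (An) on which, with probability at least $1/2$, SGD converges with $\mu(w^\star)=1/2$, $\tau=n$ and $R(w^\star)=1$.*

### 3.2 Coherence Implies Generalization

A coherent minimum can have a long half-life merely because it is ill-conditioned. The following theorem removes the dependence on conditioning.

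**Theorem 3.6 (The coherence rank bounds the test error).** *On the event of Lemma 3.2:*

1. *Every nondegenerate minimum $z$ satisfies $R(z)\le\varepsilon(\kappa(z))$.*
2. *Run SGD or SAM with i.i.d. pairs $(\mathcal S_t,\mathcal S_t')$ and a constant step size $\eta$. For all but finitely many $\eta$, the following holds almost surely. If $\|w_t-w^\star\|=O(t^{-2})$ for a strictly stable minimum $w^\star$, then $R(w^\star)\le\varepsilon(\kappa(w^\star))$.*

**Discussion.** Under (Rat), the sample complexity is of order $\kappa\log D$, even though $K$ is computed at trained weights. Under (An), a single linear dependence among the $n$ per-example gradients at such a minimum already forces zero test error.

Part 2 covers linear convergence at any rate, but some condition on the rate is needed. Take $f_w(x)=w[x]^2$, with $x$ uniform on $[p]$, $p\gg n$ and $y=0$. Every minimum has $\kappa=0$. With small steps, SGD converges at rate $t^{-1/2}$ to a minimum with test error near one.

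### 3.3 Simplicity and Speed: Realization in Two-Layer Models

We now return to the setting of Chang and Khanna (2025). The inputs are uniform on $\{\pm1\}^d$, the label is $y=x[1]x[2]$, and $f_w(x)=\sum_ja_j\operatorname{ReLU}(W_jx+b_j)$. Put $r=(d+1)^{1/4}$. For $2\le C\le d$, their *$(C,r)$-generalizing solution* is
$$\sum_{s\in\{\pm1\}^C}\frac{s_1s_2}{r}\operatorname{ReLU}\Big(r\Big(\sum_{j\le C}s_jx[j]-C+1\Big)\Big).$$
When the training inputs are distinct, the *memorizing solution* is
$$\sum_{i\le n}\frac{y_i}{r}\operatorname{ReLU}\big(r(\langle x_i,x\rangle-d+1)\big).$$
Both have $\|g_i\|^2=2r^2$ for every $i$, so their Hessians have the same trace.

**Stability does not exclude memorization.**

**Theorem 3.7.** *Suppose the training inputs are distinct. Consider SGD, or SAM with full-batch ascent, with i.i.d. uniform batches and any fixed $\eta>0$, $\rho$ and $B$. If some interpolating two-layer ReLU network with nonzero training preactivations is linearly stable, then so is the memorizing solution.*

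This is consistent with the divergence criterion of Chang and Khanna. That criterion involves $\lambda_{\max}(H)$ divided by the coherence measure, and at equal trace the two grow together.

**The half-life separates the solutions.**

**Theorem 3.8.** *Consider SGD with $B=1$ and uniform sampling. Each bound on $\tau$ below holds with probability tending to one as the initial density concentrates at the stated minimum.*

1. *Let $\eta=1/(4r^2)$, $k_C=2^C(d+1)$ and $n\ge16k_C\log(k_C/\delta)$. With probability at least $1-\delta$ over the sample, the $(C,r)$-generalizing solution has $\tau\le16k_C$. For distinct inputs, the memorizing solution has $\tau\ge0.99n$.*
2. *Let $\phi(t)$ be $\tanh t$ or $t/(1+t^2)$, and let $f_w(x)=\sum_{j\le d}a_j\phi(W_jx+b_j)$. Let $x$ be uniform on $(-1,1)^d$, $y=\phi(x[1])$ and $\eta=1/(8d+4)$. There is an absolute constant $c$ such that, if $n\ge cd\log(3d/\delta)$, then with probability at least $1-\delta$ the minimum $W=I$, $b=0$, $a=e_1$ has $\mu\le1/4$ and $\tau\le cd$.*

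Part 1 accounts for the faster convergence at small $C$ that Chang and Khanna observed. Part 2 shows that Theorem 3.1 applies in the overparameterized regime. It certifies zero test error for a model with $d(d+2)$ parameters from $O(d\log d)$ examples.

**Conclusion.** For rational and analytic networks, the local dynamics of SGD and SAM give an upper bound on test error. The relevant quantities are the contraction rate and the rank of the signed coherence matrix. Both control the codimension of the set of minima being approached, and that codimension controls how much of the sample can have been memorized.

**Limitation.** The results concern exact interpolation and an asymptotic rate, so a finite stretch of the loss curve is not by itself a certificate. They do not show that training finds a fast minimum, and a slowly approached minimum may still generalize. Momentum, Adam and normalized SAM are not covered.

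## A Further Discussion of the Assumptions

**Analyticity.** The test-error bounds fail for ReLU networks. For distinct hypercube inputs and labels $\pm1$, consider
$$f(x)=2\operatorname{ReLU}\Big(1-2\sum_{i:\,y_i=-1}\operatorname{ReLU}(\langle x_i,x\rangle-d+1)\Big)-1.$$
Let $a$, $b$ and $c$ be the output weight, the second-layer bias and the output bias. Near these weights, the network outputs $ab+c$ on every positive example and $c$ on every negative one. This minimum is nondegenerate with $\kappa\le2$. For balanced labels, Theorem 3.4 gives it a half-life independent of $n$. Yet it predicts $+1$ on every unseen input. The labels are stored in gates through which no gradient passes.

**Step sizes.** Part 2 of Theorem 3.1 needs some restriction on $\mu$. In a linear model with orthonormal gradients, SGD with $B=\eta=1$ memorizes the sample exactly in one epoch. Randomizing the step size removes this exact tuning.

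## B Related Work

**Stability and flatness.** Dexter et al. (2024) and Mulayoff and Michaeli (2024) characterize the linear stability of SGD. Chang and Khanna (2025) treat SAM, and Harwani (2026) compares gradient descent and SAM at the same memorizing and generalizing solutions. The test-error bounds of Wu and Su (2023), Wen et al. (2023) and Liang et al. (2026) concern shallow models under assumptions on the inputs.

**Training speed and gradient alignment.** The bounds of Hardt et al. (2016) grow with the total number of steps. Arora et al. (2019) and Oymak et al. (2019) relate speed, low rank and generalization when training stays close to a linearized model. Clerico et al. (2025) track Jacobian determinants along the whole trajectory in a PAC-Bayes bound. We use the same change of variables, but only its asymptotic rate enters our result. Tuci et al. (2026) bound generalization through the dimension of an attractor, whereas our bounds use codimension. Theorem 3.6 gives a rigorous form of the coherent gradients hypothesis of Chatterjee (2020).

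**Geometry of interpolators.** Cooper (2021) computed the generic dimension of $Z$, and Zhang et al. (2023) studied when its generalizing branches separate from the others in two-layer networks. The (An) case of Lemma 3.2 is the dimension count of Yoshida et al. (2025), who apply it to randomly sampled interpolators. Their conclusion does not apply to SGD, whose limit can lie in a lower-dimensional part of $Z$. Wojtowytsch (2021) found that codimension governs attraction in a diffusion model with isotropic noise.

To our knowledge, the (Rat) case of Lemma 3.2, Lemma 3.3, and the resulting guarantees for SGD and SAM are new. The first combines Bézout's inequality with a potential in the style of Littlestone and Warmuth (1994). Pulling null sets back through gradient steps follows Lee et al. (2016).

## C Proofs

### C.1 Standard facts and conventions

We use four published results.

- **(F1) Bézout's inequality** (Heintz, 1983). Let $V\subseteq\mathbb C^p$ be an irreducible variety, and let $P$ have degree at most $D$ and not vanish identically on $V$. The irreducible components of $V\cap\{P=0\}$, if any, have dimension $\dim V-1$, and their degrees sum to at most $D\deg V$.
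- **(F2) Dimension** (Bierstone and Milman, 1988; Bochnak et al., 1998). A real-analytic set is a countable union of connected analytic submanifolds. A proper analytic subset of a connected analytic manifold has smaller dimension. The real points of a complex variety of dimension $e$ have real dimension at most $e$.
- **(F3) Uniform finiteness** (Gabrielov; see Bierstone and Milman, 1988). Let $\Phi(w,\eta)$ be analytic. The number of isolated solutions $w$ of $\Phi(w,\eta)=y$ in a fixed closed ball is bounded, uniformly over $y$ and over $\eta$ in a compact interval.
- **(F4) Matrix Chernoff** (Tropp, 2012). Let $\varphi_1,\dots,\varphi_n\in\mathbb R^k$ be i.i.d., with $\|\varphi_i\|^2\le T$ and $\mathbb E\varphi_i\varphi_i^\top\succeq\lambda I$. Then $\frac1n\sum_i\varphi_i\varphi_i^\top\succeq\frac\lambda2I$, except with probability at most $ke^{-n\lambda/(8T)}$.

We also use two elementary observations. First, $R$ is lower semicontinuous, by Fatou's lemma. Second, call an analytic map $\mathbb R^p\to\mathbb R^p$ *nonsingular* if its Jacobian determinant is nonzero somewhere. Such a map is a local diffeomorphism off a null set, so preimages of null sets are null.

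**Degree of a rational network.** Suppose the outputs of layer $j$ have a common denominator without real zeros, and that it and all numerators have degree at most $D_j$ in $w$. For the input layer, $D_0=0$. The next preactivations have numerators and denominators of degree at most $D_j+1$, and the activations of degree at most $q(D_j+1)$. Passing to a common denominator gives $D_{j+1}\le mq(D_j+1)$. Hence $D_\ell+1\le(mq+1)^\ell$, and this bounds the degree of the numerator of $f_w(x)-y$.

### C.2 Proof of Lemma 3.2

**Under (Rat).** For an irreducible variety $V\subseteq\mathbb C^p$, put
$$R(V)=\Pr[P_{x,y}\text{ does not vanish identically on }V].$$
If $V'\subseteq V$ then $R(V')\le R(V)$. Likewise, $R(w)\le R(V)$ for every real $w\in V$.

Reveal the examples one at a time, and maintain a finite list $\mathcal V_j$ of irreducible varieties, starting from $\mathcal V_0=\{\mathbb C^p\}$. At step $j$, keep $V$ if $P_{x_j,y_j}$ vanishes identically on it. Otherwise replace $V$ by the components of $V\cap\{P_{x_j,y_j}=0\}$. The members of $\mathcal V_n$ cover $Z$.

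Fix $k$ and write $\varepsilon=\varepsilon(k)$. We may assume $\varepsilon<1$, since otherwise $N_k$ is empty. Define
$$\Psi_j=\sum_{V\in\mathcal V_j:\ R(V)>\varepsilon}\deg(V)\,(2D)^{-\operatorname{codim}V},\qquad\Psi_0\le1.$$
These variables are measurable, because varieties of bounded degree and their decompositions form constructible families.

A variety omitted from the sum has only omitted descendants. A variety in the sum is replaced with probability $R(V)>\varepsilon$. When it is replaced, (F1) shows that its descendants have at most half its weight in total. Therefore
$$\mathbb E[\Psi_{j+1}\mid\text{first }j\text{ examples}]\le(1-\varepsilon/2)\Psi_j,\qquad\text{so}\qquad\mathbb E\Psi_n\le e^{-\varepsilon n/2}.$$
If some $V\in\mathcal V_n$ has $R(V)>\varepsilon$ and codimension at most $k$, then $\Psi_n\ge(2D)^{-k}$. By Markov's inequality, this has probability at most
$$(2D)^ke^{-\varepsilon n/2}=\delta\,2^{-k-1}.$$
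Otherwise every point of $N_k$ lies on a member of $\mathcal V_n$ of codimension greater than $k$, and $N_k$ is $k$-thin by (F2). A union bound over $k\ge0$ finishes this case.

**Under (An).** The set $\Omega=\{R>0\}=\{R=1\}$ is open. Let $Z_j$ be the set of weights that fit the first $j$ examples. We show by induction that $\dim(Z_j\cap\Omega)\le p-j$ almost surely, where negative dimension means that the set is empty. The case $j=0$ is trivial.

Given the first $j$ examples, decompose $Z_j\cap\Omega$ into countably many connected analytic manifolds, and pick one point in each. Each chosen point has $R=1$, so almost surely none of them fits example $j+1$. By (F2), that example lowers the dimension of every manifold, which completes the induction.

Thus $N_k=Z\cap\Omega$ is $k$-thin for $k<n$. For $k\ge n$, the set $N_k$ is empty. ∎

### C.3 Proof of Lemma 3.3

Assume $N\ne\emptyset$. Only finitely many distinct vector fields $F_t$ occur in (1). Each is analytic and satisfies $\|F_t\|=O(\sqrt L)$ on bounded sets. Consequently, a bounded run with $\tau<s$ converges to some $w^\star\in Z$, and
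$$\|w_t-w^\star\|=O(2^{-Bt/s}).\tag{2}$$

**Step 1: each example compresses volume by a bounded factor.** Fix $z\in N$ and $\beta>v$. We find an open ball $U$ around $z$ and numbers $\nu_t\ge1$, determined by $\eta_t$, with two properties.

- (a) Every point has at most $\nu_t$ preimages under $\Phi_t$ that lie in $U$ and satisfy $\det\Phi_t'\ne0$.
- (b) Put $X_t=\log_2\nu_t-\log_2|\det\Phi_t'(w_t)|$. Almost surely, if $w_t\in U$ for all $t\ge t_0$, then $\limsup_t\frac1t\sum_{j=t_0}^{t-1}X_j<\beta B$.

*Deterministic steps.* For $\eta\in[0,\bar\eta]$, the eigenvalues of $I-\eta A_t$ lie in $[1/2,1]$, and at most $B$ of them differ from $1$. The determinant is therefore at least $2^{-B}$. Choose $1<\beta'<\beta$. By compactness, on a small enough ball all the maps $w\mapsto w-\eta F_t(w)$ are injective and have Jacobian determinant at least $2^{-\beta'B}$. Take $\nu_t=1$.

*Randomized steps.* For $a\in\mathbb C$, let
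$$\psi(a)=-\int_0^1\log_2|1-ua|\,du.$$
Since $|1-ua|\ge|1-u\operatorname{Re}a|$, the integrands are bounded in $L^2[0,1]$ when $a$ ranges over a bounded set. In particular, $\psi$ is continuous. We have $\psi(0)=0$, and for real $a>0$,
$$\psi(a)\log2=1-\frac{a-1}{a}\log|a-1|\le1+\frac1e.$$
Indeed, $-\frac{a-1}a\log|a-1|$ is nonpositive for $a\le1$ and for $a\ge2$, and in between it is at most $-(a-1)\log(a-1)\le1/e$. Thus $\psi<1.98$ on $[0,\infty)$.

Summing over the eigenvalues of $\bar\eta_tA_t$ gives $\mathbb E[-\log_2|\det\Phi_t'(z)|]\le1.98B$. By continuity of eigenvalues and of $\psi$, on a small enough ball we have
$$\mathbb E[-\log_2|\det\Phi_t'(w)|]\le2B\quad\text{for all }t\text{ and }w,$$
with uniformly bounded second moments.

By (F3), a single number $\nu\ge1$ bounds the preimage counts in (a) on this ball. For $\zeta\le1/2$, call $\eta$ *resonant* if $|1-\eta a|<\zeta$ for an eigenvalue $a$ of one of the finitely many matrices $A_t$. For each such $a$,
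$$\Pr\big[|1-u_t\bar\eta_ta|<\zeta\big]\le4\zeta,$$
because the event is empty unless $\bar\eta_ta\ge1/2$.

For nonresonant $\eta\in[0,\bar\eta]$, the matrices $I-\eta A_t$ have uniformly bounded inverses. The corresponding maps are therefore injective on a smaller ball $U$. Set $\nu_t=\nu$ if $\eta_t$ is resonant and $\nu_t=1$ otherwise. This gives (a).

Choose $\zeta$ so small that $\mathbb E\log_2\nu_t\le(\beta-2)B/2$ for all $t$. Since $u_t$ is independent of the past, the variables $X_t\mathbf 1\{w_t\in U\}$ have conditional means at most $(2+\beta)B/2$ and bounded conditional variances. The strong law for martingale differences gives (b).

**Step 2: comparing volumes.** Fix rationals $s>0$ and $\beta>v$ with $\beta s<k+1$. Cover $N$ by countably many of the balls $U$ from Step 1. Also cover $N$ by countably many compact pieces $M$ of submanifolds of codimension greater than $k$. The $\zeta$-neighborhood of each $M$ has volume $O(\zeta^{k+1})$ as $\zeta\to0$.

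Fix the step sizes, one such $U$, one such $M$, and positive integers $t_0$ and $c$. Let $E$ be the Borel set of values of $w_{t_0}$ for which, for all $t\ge t_0$,
$$w_t\in U,\qquad\sum_{j=t_0}^{t-1}X_j\le\beta Bt+c,\qquad\operatorname{dist}(w_t,M)\le c\,2^{-Bt/s}.$$
All the Jacobian determinants along these runs are nonzero. By (a), the map $\Phi_{t-1}\circ\cdots\circ\Phi_{t_0}$ is at most $\prod_j\nu_j$-to-one on $E$. Its Jacobian determinant there has absolute value at least $2^{-\beta Bt-c}\prod_j\nu_j$. The area formula gives
$$2^{-\beta Bt-c}\operatorname{vol}(E)\le\operatorname{vol}\{w:\operatorname{dist}(w,M)\le c\,2^{-Bt/s}\}=O\big(2^{-(k+1)Bt/s}\big).$$
Since $\beta<(k+1)/s$, letting $t\to\infty$ shows that $E$ is null.

**Step 3: returning to the initialization.** At a fixed point of $N$, every $\hat J_t$ is invertible. This holds surely for deterministic steps and almost surely for randomized ones. Every $\Phi_t$ is therefore nonsingular, and the set of $w_0$ that lead to $w_{t_0}\in E$ is null.

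Suppose a run converges to a point of $N$ with $v\tau<k+1$. Choose rationals $s>\tau$ and $\beta>v$ with $\beta s<k+1$. By (2) and (b), outside an event of probability zero, the run enters one of the countably many sets $E$ at the corresponding time $t_0$. Integrating over the step sizes proves the lemma. ∎

### C.4 Proof of Theorem 3.1

Work on the event of Lemma 3.2, which depends only on the sample. Convergence follows from (2).

The set $\{z\in Z:\kappa(z)>k\}$ is $k$-thin, because near each of its points some $k+1$ residuals have linearly independent gradients. For each $k$, apply Lemma 3.3 to the union of this set with $N_k$. For deterministic steps, first intersect that union with $\{\mu\le1/2\}$.

Almost surely, all these countably many conclusions hold together. Take $k=\lfloor v\tau\rfloor$, so that $v\tau<k+1$. Then $\kappa(w^\star)\le k$ and $R(w^\star)\le\varepsilon(k)\le\varepsilon(v\tau)$. ∎

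### C.5 Proof of Theorem 3.4

For $z'\in Z$ near $z$, the tangent space of $Z$ lies in $\ker H(z')$, and $\operatorname{rank}H(z')\ge\kappa(z)$. Hence the normal space is exactly the range of $H(z')$, and the least positive eigenvalue is continuous on $Z$ near $z$.

Let $z'$ be the point of $Z$ nearest to $w_t$. Put $e=w_t-z'$ and $d_t=\|e\|$. Then
$$d_{t+1}\le\|(I-\eta H_{\mathcal S_t}(z'))e\|+O(d_t^2).$$
As $w_t\to z$, the square of the first term is at most $d_t^2-(\frac32-o(1))\,\eta\,e^\top H_{\mathcal S_t}(z')e$. Averaging over the batch gives, on every small enough ball $U$ around $z$,
$$\mathbb E[d_{t+1}^2\mid w_t]\le(1-\eta\lambda)d_t^2.$$

Each step from $U$ has length $O(d_t)$. The expected path length up to the exit from $U$ is therefore $O(d_0)$. By Markov's inequality, the probability of exit tends to zero as $w_0\to z$.

On the event of no exit, the Borel–Cantelli lemma gives $d_t^2=O(2^{-\eta\lambda t})$, since $2^{-\eta\lambda}>1-\eta\lambda$. As $L(w_t)=O(d_t^2)$, we obtain $\tau\le2B/(\eta\lambda)$. ∎

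### C.6 Proof of Theorem 3.5

**Part 1.** By Hermite interpolation, there are polynomials $q_0,\dots,q_h$ of degree less than $2^{h+1}$ such that, at every integer $0\le a<2^h$,
$$q_0(a)=0,\quad q_0'(a)=1,\qquad q_l(a)=\text{the }l\text{-th bit of }a,\quad q_l'(a)=0\quad(1\le l\le h).$$
The inputs are pairs $(j,l)\in[k]\times\{0,\dots,h\}$, every label is $0$, and $f_w(j,l)=q_l(w[j])$ for $w\in\mathbb R^k$. The weight $w=0$ has zero test error. Give mass $1/n$ to each of the $kh$ *light* inputs, those with $l\ge1$. Spread the remaining mass evenly over the inputs $(j,0)$.

Each input $(j,0)$ has mass at least $1/(2k)$. By the Chernoff bound, all of them appear at least $n/(4k)$ times, except with probability $ke^{-n/(16k)}\le0.01$.

Each light input is unseen with probability $(1-1/n)^n\ge1/3$. The unseen fraction lies in $[0,1]$, so it is at least $1/6$ with probability at least $1/5$. Both events hold together with probability at least $1/6$.

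Let $z[j]$ be the integer whose $l$-th bit is $1$ exactly when $(j,l)$ is unseen. Then $z\in Z$ and $R(z)\ge kh/(6n)$. The gradient is $e_j$ at $(j,0)$ and zero at light inputs, so $H\succeq I/(4k)$. Thus $z$ is isolated and nondegenerate, with $\kappa(z)=k$ and $\mu(z)=1/2$. Theorem 3.4 gives $\tau\le16k$.

**Part 2.** Let $f_w(x)=w[x]$, with $x$ uniform on $[n^2]$ and $y$ an independent standard Gaussian. Then $R\equiv1$. With probability at least $1/2$, the training inputs are distinct. In that case, cyclic SGD with $B=1$ and $\eta=1/2$ halves every residual once per epoch. ∎

### C.7 Proof of Theorem 3.6

Write $k$ for the coherence rank. If $k=p$, then $N_k$ is empty and there is nothing to prove. Assume $k<p$, so that $N_k$ has zero $(p-k)$-dimensional Hausdorff measure.

**Part 1.** Near $z$, the set $Z$ is a manifold of dimension $p-k$. Hence $z$ is a limit of points of $Z\setminus N_k$. Lower semicontinuity gives $R(z)\le\varepsilon(k)$.

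**Part 2.** We show that the map from a starting point to its limit cannot collapse the $p-k$ flat directions.

For each field $F_t$, the polynomial $\eta\mapsto\det(I-\eta F_t'(0))$ is nonzero. Exclude its finitely many roots, so that every $\Phi_t$ is nonsingular. Let $Y$ be the Borel set of strictly stable points of $N_k$ with coherence rank $k$. The projection $\Pi(z)$ is continuous on $Y$, and
$$\hat J_t\Pi=\Pi\hat J_t,\qquad\hat J_t(I-\Pi)=I-\Pi.\tag{3}$$

*Bounding the Jacobian products.* Given $z_0\in Y$, choose $j$ with $\mathbb E\|\hat J_{j:0}\Pi\|<1/2$ at $z_0$. There are finitely many batch sequences of length $j$. By continuity, some ball $U$ around $z_0$ satisfies
$$\mathbb E\sup_{z\in Y\cap U}\|\hat J_{j:0}(z)\Pi(z)\|\le1/2.$$
Countably many such balls cover $Y$, so it suffices to treat one. Put
$$M_s=\sup_{t\ge s}\ \sup_{z\in Y\cap U}\|\hat J_{t:s}(z)\|.$$
Split the product into independent blocks of length $j$ and a remainder, and bound the supremum over $t$ by a sum. By (3), $\mathbb EM_s\le1+c\sum_{i\ge0}2^{-i}$, with $c$ independent of $s$. Hence $\sum_{s\ge1}M_{s+1}s^{-5/4}<\infty$ almost surely. Fix a batch sequence with this property.

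Let $\Lambda$ be a Lipschitz constant for all the $\Phi_t'$ on the unit neighborhood of $U$. Take any $t_0\ge1$ large enough that
$$6\Lambda\sum_{s\ge t_0}M_{s+1}s^{-5/4}\le1/4.$$
Partition $Y\cap U$ into finitely many Borel pieces, on each of which $\Pi$ has diameter at most $1/(4M_{t_0}+4)$. Fix a piece $Y'$, and let $W$ be the kernel of $\Pi$ at one of its points.

Let $E$ be the Borel set of values of $w_{t_0}$ from which the run converges to a point $\pi(w_{t_0})\in Y'$, with $\|w_t-\pi(w_{t_0})\|\le t^{-3/2}$ for all $t\ge t_0$. We claim that $E$ is null.

*Comparing two runs.* Take two points of $E$ whose difference $\Delta$ lies in $W$. Put $\zeta=\|\Delta\|$ and $T=\lceil\zeta^{-3/4}\rceil$. For all small enough $\zeta>0$,
$$T\ge t_0,\qquad\zeta\le T^{-5/4},\qquad2T^{-3/2}\le\zeta/4.$$
Let $z$ be the limit of the first run, and let $\Delta_t$ be the difference of the runs at time $t$. Then
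$$\Delta_{s+1}=\hat J_s(z)\Delta_s+\xi_s,\qquad\|\xi_s\|\le\Lambda(s^{-3/2}+\|\Delta_s\|)\|\Delta_s\|.$$
Suppose that $t\le T$ and that $\|\Delta_s\|\le2\zeta$ for $t_0\le s<t$. Then $\|\xi_s\|\le6\Lambda\zeta s^{-5/4}$ for these $s$, and by (3),
$$\|\Delta_t-\Delta\|\le\|(\hat J_{t:t_0}(z)-I)\Pi(z)\Delta\|+\sum_{s=t_0}^{t-1}M_{s+1}\|\xi_s\|\le\frac\zeta4+\frac\zeta4.$$
By induction this holds for all $t\le T$. The two limits are therefore at distance at least $\zeta/2-2T^{-3/2}\ge\zeta/4$.

So on the intersection of $E$ with any translate of $W$, the map $\pi$ locally has a Lipschitz inverse. Its image lies in $N_k$, so this intersection has zero $(p-k)$-dimensional measure. Since $\dim W=p-k$, Fubini's theorem shows that $E$ is null.

A run that converges at rate $O(t^{-2})$ to a point of $Y\cap U$ lies in one of these sets $E$ for every large $t_0$. Nonsingularity and a countable union over $t_0$, $Y'$, $U$ and $k$ complete the proof. ∎

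### C.8 Proof of Theorem 3.7

Let $h_j$ be the activation of unit $j$ on $x_i$. As in Wen et al. (2023), every interpolating network satisfies
$$\|g_i\|^2=\sum_{j\text{ active}}\big(h_j^2+(d+1)a_j^2\big)\ge2r^2\sum_j|a_j|h_j\ge2r^2.$$
Put $P=I+\rho H$ and $\tilde g_i=P^{1/2}g_i$, and define $\tilde H_{\mathcal S}$ and $\tilde H$ from the vectors $\tilde g_i$. Then $\tilde J_t=P^{1/2}\hat J_tP^{-1/2}=I-\eta\tilde H_{\mathcal S_t}$ is symmetric, and
$$\|\tilde g_i\|^2=\|g_i\|^2+\frac\rho n\sum_jK_{ij}^2\ge T:=2r^2\Big(1+\frac{2\rho r^2}{n}\Big).$$

Following Mulayoff and Michaeli (2024), consider the operator $X\mapsto\mathbb E[\tilde J_tX\tilde J_t]$ on symmetric matrices. It is self-adjoint for the trace inner product. Linear stability makes its powers bounded, so its norm is at most one. Testing it on $X=I$ gives
$$2\operatorname{Tr}\tilde H\ge\eta\,\mathbb E\operatorname{Tr}\tilde H_{\mathcal S}^2\ge\frac{\eta}{nB}\sum_i\|\tilde g_i\|^4\ge\frac{\eta T}{B}\operatorname{Tr}\tilde H.$$
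Hence $\eta T\le2B$.

At the memorizing solution, the vectors $\tilde g_i$ are orthogonal and have squared norm exactly $T$. Every $\tilde J_t$ there has eigenvalues in $\{1,\,1-\eta T/B\}\subseteq[-1,1]$, so that solution is linearly stable. ∎

### C.9 Proof of Theorem 3.8

**Part 1.** Near the $(C,r)$ solution, each input activates exactly one unit. The residual vector is an affine function of the products $a_j(W_j,b_j)$, and the map to these products is a submersion. The residual map therefore has constant rank, and the minimum is nondegenerate.

For inputs that activate the same unit, $K_{ii'}=r^2+(\langle x_i,x_{i'}\rangle+1)/r^2$. All other entries are zero. So $K$ is the Gram matrix of the vectors
$$\varphi(x)=\Big(\sqrt{r^2+(C+1)/r^2},\ x[C+1]/r,\ \dots,\ x[d]/r\Big),$$
each placed in the block of its active unit. These vectors have dimension at most $k_C$, squared norm $2r^2$, and second moment at least $2^{-C}r^{-2}I$. By (F4), $\lambda\ge2^{-C-1}r^{-2}$ with probability at least $1-\delta$. Theorem 3.4 gives $\tau\le16\cdot2^Cr^4=16k_C$.

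The memorizing solution has $K=2r^2I$, so it is nondegenerate. By Theorem 3.4, the run stays nearby and converges. Each step changes only the residual of the sampled example $i$, by a factor tending to $1-\eta\|g_i(w^\star)\|^2$. This factor can be made arbitrarily close to $1/2$ by shrinking the neighborhood. The initial residuals are almost surely nonzero, and each example is drawn with frequency $1/n$. Hence $\tau\ge0.99n$.

**Part 2.** At the stated minimum, only $2d+1$ coordinates of the gradient are not identically zero:
$$\phi(x[j])\ \text{ and }\ \phi'(x[1])\,x[j]\quad(j\le d),\qquad\text{and}\qquad\phi'(x[1]).$$
Each is bounded by $1$ in absolute value, so $\mu\le1/4$.

The pair indexed by $j$ is odd in $x[j]$ and even in every other coordinate, and $\phi'(x[1])$ is even in all coordinates. The second moment matrix is therefore block diagonal. Its blocks are of three types, none depending on $d$, and each is the Gram matrix of linearly independent functions. Its least eigenvalue is thus at least an absolute constant $c_0>0$.

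By (F4), for $c$ large enough we have $\kappa=2d+1$ and $\lambda\ge c_0/2$ with probability at least $1-\delta$. Varying $(W_j,b_j)$ for $j\ge2$ leaves the function unchanged, so $Z$ contains an affine space of codimension $2d+1$ through this minimum. By the implicit function theorem, $Z$ is also locally contained in a manifold of that codimension. The two coincide locally, so the minimum is nondegenerate.

Theorem 3.4 now gives $\tau\le4(8d+4)/c_0\le cd$, after enlarging $c$ if necessary. ∎
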